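# Deterministic complexity bounds for convex minimization: transfer between levels of smoothness in arbitrary geometry

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic black-box methods with feasible test points on an arbitrary compact convex set in an arbitrary finite-dimensional normed space. Assume that Lipschitz convex functions can be minimized on this set at the rate $O(N^{-\beta})$, where $0<\beta\le1$ and $N$ is the number of oracle calls. We prove that convex functions with $\nu$-Hölder $p$th derivative can then be minimized with an oracle of order $p$ at the rate $O(N^{-(r-1+r\beta)+\eta})$, where $r=p+\nu$ and $\eta>0$ is arbitrary. Conversely, the rate $O(N^{-(r-1+r\beta)})$ for the smooth class implies the rate $O(N^{-\beta})$ for the nonsmooth one. The constants lost in these transfers do not depend on the dimension, the set, or the norm.

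The upper bound is attained by a contracting trust-region method, which admits a composite term and needs no prox-function. The main step is a lower bound for the exact first-order oracle in terms of the sequential fat-shattering dimension. It shows that, for $\beta\le1$, nonsmooth minimization and the convex feasibility problem have the same complexity exponent.

**Keywords:** convex optimization, complexity bounds, acceleration, conditional gradient method, trust-region method, resisting oracle.

## 1 Introduction

**Motivation.** How does the complexity of convex minimization depend on the smoothness of the objective? For the Conditional Gradient Method (CGM), Nesterov [13] gave an answer valid for every bounded convex set and every norm. The error is $O(N^{-\nu})$ if the gradient is $\nu$-Hölder, and the method may fail on nonsmooth functions. He also proposed a second-order scheme whose trust region is a contracted copy of the feasible set. For such schemes of order $p$, Doikov and Nesterov [4] proved the rate $O(N^{-p})$ when the $p$th derivative is Lipschitz.

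In particular geometries one can do better. Let $r=p+\nu$ be the level of smoothness, with $r=1$ for Lipschitz functions. In high dimension, and up to logarithms, the optimal error is $N^{-a}$ with the following exponents $a$.

| Feasible set and norm | $r=1$ | $r>1$ | Sources |
|---|---|---|---|
| cube, $\ell_\infty$-norm | $0$ | $r-1$ | [3, 5] |
| $\ell_q$-ball, $\ell_q$-norm, $2\le q<\infty$ | $1/q$ | $r-1+r/q$ | [3, 5] |
| $\ell_1$-ball, Euclidean norm | $1$ | $2r-1$ | [1, 10, 12] |

The accelerated rates in this table rely on tools adapted to the geometry, such as a uniformly convex prox-function or a slowly moving center of nested sets. Nevertheless, all rows follow one formula: the nonsmooth exponent $\beta$ becomes $r-1+r\beta$. We prove that, for deterministic methods and $\beta\le1$, this formula holds in every geometry. In particular, the rates of [4, 13] can be improved by a power of $N$ exactly when nonsmooth problems admit some polynomial rate.

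The difficulty is that a nonsmooth method may rely on the exact consistency of its information with one convex function. The cuts produced inside an accelerated scheme have no such consistency. Hence we have to show that consistency is worth almost nothing.

This is connected with a gap in the existing theory. Bullins, Guzmán, Martínez-Rubio and Molina [1] bound the nonsmooth complexity from above by the sequential fat-shattering dimension. The general lower bound of Srebro and Sridharan (see [15]) involves the ordinary fat-shattering dimension, which never exceeds the sequential one. We prove that, at the level of exponents, the sequential dimension is also a lower bound for deterministic methods.

**Contents.** Section 2 states the main result. In Section 3, we turn any rule for solving feasibility problems into an accelerated method. Section 4 contains the converse bound. In Section 5, we construct feasibility rules from a bound on the sequential dimension. Section 6 is devoted to an inequality for Markov chains. We use it in Section 7 to construct a resisting oracle and finish the proof.

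**Notation.** Let $\mathbb E$ be a finite-dimensional space with norm $\|\cdot\|$ and unit ball $\mathcal B$. The dual norm is $\|\cdot\|_*$, with unit ball $\mathcal B_*$. The set $Q\subset\mathbb E$ is convex and compact, with diameter $D>0$. We write $\mathsf E$ for expectation, $\mathbf 1$ for the $0$–$1$ indicator, and $a_+=\max\{a,0\}$.

A *$\rho$-tree* of depth $T$ in a set $P\subseteq Q$ is a complete binary tree with the following labels. Each inner node carries a pair $(a,\xi)\in\mathcal B_*\times\mathbb R$, and each leaf $\omega\in\{\pm1\}^T$ carries a point $x_\omega\in P$. If $(a,\xi)$ is the label of the node $(\omega_1,\dots,\omega_{t-1})$, we require
$$\omega_t\,(\langle a,x_\omega\rangle-\xi)\ \ge\ \rho. \tag{1.1}$$

Denote by $d(P,\rho)$ the largest depth of such a tree, with $d(\emptyset,\rho)=-1$, and put $d(\rho)=d(Q,\rho)$. This is the *sequential fat-shattering dimension* [9, 14]. The leaves of a $\rho$-tree are $2\rho$-separated. Hence $d(\rho)\le\dim\mathbb E\cdot\log_2(1+D/\rho)$, and $d(\rho)=0$ for $2\rho>D$.

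**Lemma 1** *Let $P\ne\emptyset$, $a\in\mathcal B_*$ and $\xi\in\mathbb R$. Then at least one of the sets $P_\pm=\{x\in P:\ \pm(\langle a,x\rangle-\xi)\ge\rho\}$ satisfies $d(P_\pm,\rho)<d(P,\rho)$.*

**Proof:**
Otherwise, we could join two trees of depth $d(P,\rho)$ under a new root $(a,\xi)$. □

## 2 Problem classes and the main result

Consider the composite problem
$$\bar f_*=\min_{x\in Q}\{\bar f(x)=f(x)+\Psi(x)\}, \tag{2.1}$$
where $\Psi$ is a known closed convex function with domain $Q$, and $f$ is convex. We use the following classes.

- For $r=1$, the function $f$ is $1$-Lipschitz on $\mathbb E$. The oracle returns its value and an arbitrary subgradient.
- For $r=p+\nu$ with integer $p\ge1$ and $\nu\in(0,1]$, the function $f$ is $p$ times continuously differentiable around $Q$, and
$$\|D^pf(x)-D^pf(y)\|\le G\|x-y\|^\nu,\qquad x,y\in Q, \tag{2.2}$$
in the norm of multilinear forms. The oracle returns the value and all derivatives up to order $p$.

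All methods are deterministic, know $Q$ and the norm, and choose their test points $x_1,\dots,x_N$ in $Q$. Only oracle calls are counted. For $\Psi=0$ on $Q$ and $G=1$, define
$$e_r(N)=\inf_{\text{methods}}\ \sup_f\ \Big[\min_{t\le N}f(x_t)-\min_Qf\Big].$$
The functions $\|x-y\|$ with $y\in Q$ show that $e_1(1)\ge D/2$.

An *$(N,\rho)$-rule* generates points $z_1,\dots,z_N\in Q$ and receives after each $z_t$ an arbitrary vector $g_t\in\mathcal B_*$. It must ensure that
$$\min_{t\le N}\ \langle g_t,z_t-x\rangle\le\rho\qquad\text{for all }x\in Q. \tag{2.3}$$
Thus, the rule solves the feasibility problem with margin $\rho$: no point of $Q$ survives $N$ cuts deeper than $\rho$. Feeding it with subgradients, we get $e_1(N)\le\rho$.

**Theorem 1** *Let $r>1$.*

*1. Assume that $e_1(N)\le RN^{-\beta}$ for all $N\ge1$, where $0<\beta\le1$. Then for every $\eta>0$ there is a constant $C=C(r,\beta,\eta)$ such that $(N,\,CRN^{-\beta+\eta})$-rules exist for all $N$, and*
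$$e_r(N)\le C\,R^r\,N^{-(r-1+r\beta)+\eta},\qquad N\ge2. \tag{2.4}$$
*The same bound, multiplied by $G$, is attained for problem (2.1) with any $\Psi$.*

*2. There is a constant $c(r)>0$ such that, for every $Q$, every norm, and every $N$,*
$$e_r(N)\ \ge\ c(r)\,\frac{e_1(N)^r}{N^{r-1}}. \tag{2.5}$$

Consider now any family of triples $(\mathbb E,\|\cdot\|,Q)$ with $D\le1$. Let $\beta_r$ be the supremum of all $a$ such that $e_r(N)=O(N^{-a})$ uniformly over the family. Let $q_*\in[0,\infty]$ be the infimum of all $q>0$ such that $d(\rho)=O(\rho^{-q})$ uniformly over the family.

**Corollary 1** *We have $\min\{\beta_1,1\}=\min\{1/q_*,1\}$. Moreover, for all $r>1$,*
$$r-1+r\min\{\beta_1,1\}\ \le\ \beta_r\ \le\ r-1+r\beta_1 .$$
*In particular, $\beta_r=r-1+r\beta_1$ whenever $\beta_1\le1$.*

We do not determine $\beta_r$ when $\beta_1>1$, and we make no claim about randomized methods.

## 3 Accelerated contracting trust-region method

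Denote by $\Omega_y$ the Taylor polynomial of $f$ of degree $p$ at the point $y$. By (2.2),
$$\|\nabla f(x)-\nabla\Omega_y(x)\|_*\le G\|x-y\|^{r-1},\qquad x,y\in Q. \tag{3.1}$$

The methods of [4, 13] contract the whole feasible set. We contract only a small part of it, located around the point proposed by an $(N,\rho)$-rule. The division of iterations into descent steps and cuts is close to that in the accelerated level method of [10]; see also [8, 12]. However, we need no bound on the movement of the centers.

> **Contracting Trust-Region Stage** (3.2)
>
> **1.** Take $x\in Q$, a bound $\phi\le\bar f_*$, and an $(N,\rho)$-rule. Start the rule, and set $\tau=1/N$ and $L=\frac12(\bar f(x)+\phi)$.
>
> **2. Iterate:**
>
> a) Let $z$ be the current point of the rule. Set $P=Q\cap(z+\rho\mathcal B)$ and $y=(1-\tau)x+\tau z$.
>
> b) Choose $\bar v\in\operatorname{Argmin}_{v\in P}\{\Omega_y((1-\tau)x+\tau v)+\tau\Psi(v)\}$, and set $x^+=(1-\tau)x+\tau\bar v$.
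>
> c) Define $\ell(v)=f(x^+)+\langle\nabla f(x^+),v-x^+\rangle+\Psi(v)$.
>
> d) If $\min_P\ell\le L$, set $x=x^+$ (*descent step*). Otherwise, pass to the rule a vector $g\in\mathcal B_*$ such that $\langle g,z-v\rangle>\rho$ for all $v\in Q$ with $\ell(v)\le L$ (*cut*).
>
> **3.** Stop after $N$ descent steps or $N$ cuts. In the second case, set $\phi=L$.

The vector $g$ exists because the compact convex set $\{v\in Q:\ell(v)\le L\}$ does not meet $z+\rho\mathcal B$. A stage needs at most $4N$ oracle calls.

**Theorem 2** *Assume that $(N,RN^{-\beta})$-rules exist for all $N$, where $\beta\ge0$. Then there is a method, using neither $G$ nor $\nu$, which after $N\ge2$ calls has a test point $x$ and a bound $\phi\le\bar f_*$ with*
$$\bar f(x)-\phi\le C(r,\beta)\,G\,R^r\,N^{-(r-1+r\beta)}. \tag{3.3}$$

**Proof:**
Consider one stage, and let $\Delta=\bar f(x)-\phi$ be its initial gap. The optimality condition for $\bar v$ is
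$$\langle\nabla\Omega_y(x^+),v-\bar v\rangle+\Psi(v)-\Psi(\bar v)\ge0,\qquad v\in P.$$
Since $\|x^+-y\|\le\tau\rho$, inequality (3.1) gives
$$\ell(\bar v)\le\min_P\ell+\delta_N,\qquad \delta_N=2G\rho^r\tau^{r-1}. \tag{3.4}$$
The function $\ell$ is convex, $\ell\le\bar f$, and $\ell(x^+)=\bar f(x^+)$. Hence, at a descent step,
$$\bar f(x^+)-L\le(1-\tau)(\bar f(x)-L)+\tau\delta_N .$$
Thus, after $j$ descent steps, $\bar f(x)-L\le\frac12(1-\tau)^j\Delta+\delta_N$.

If the stage makes $N$ cuts, then $\bar f_*>L$. Indeed, a point $v$ with $\bar f(v)\le L$ would violate (2.3). So $\phi$ remains a lower bound. In both cases of termination, the new gap is at most $0.7\Delta+\delta_N$.

To start the method, perform Steps b) and c) once with $\tau=1$, $P=Q$ and any $y\in Q$. Set $x=x^+$ and $\phi=\min_Q\ell$. As in (3.4), the gap is at most $GD^r$. Also $D\le2R$, since a $(1,R)$-rule exists.

Choose an integer $m$ with $0.7^m\le2^{-(p+1)(1+\beta)}$. For $j=0,1,\dots$, run $m$ stages with $N=2^j$, and let $\Delta_j$ be the gap after them. Let $\Delta_{-1}$ be the starting gap. For $a=r-1+r\beta$, we obtain
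$$2^{ja}\Delta_j\le\tfrac12\,2^{(j-1)a}\Delta_{j-1}+7GR^r .$$
Hence $\Delta_j=O(GR^r2^{-ja})$ after at most $2+8m2^j$ calls. □

Let us look at two rules.

1. *Constant rule.* Any fixed point of $Q$ is an $(N,D)$-rule. Then $\beta=0$, and (3.3) gives the rate $O(N^{1-r})$ of CGM and of the contracting-point methods.

2. *Euclidean rule.* Let $z_{t+1}$ be the projection of $z_t-\rho g_t$ onto $Q$. If $\langle g_t,z_t-x\rangle>\rho$, the squared distance to $x$ drops by more than $\rho^2$. This is an $(N,D/\sqrt N)$-rule. For $r=3$, we get an explicit trust-region method with predetermined radii and with the rate $O(N^{-7/2})$ of the optimal schemes [2, 7].

## 4 From smooth methods back to nonsmooth ones

We use local smoothing of a maximum of affine functions, as in [3, 5]. Here these functions come from a nonsmooth oracle. The smoothing is done on $\mathbb R^N$, so it applies to any norm on $\mathbb E$.

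**Lemma 2** *For every $N$, there is a convex function $F\in C^\infty(\mathbb R^N)$ with the following properties.*

1. *$\max_ty_t-4N\le F(y)\le\max_ty_t$.*
2. *For every $k\ge1$, the norm of $D^kF$ with respect to $\ell_\infty$ is bounded by a constant depending only on $k$.*
3. *For every $t$, on the set $\{y:\ y_k<y_t+1\text{ for all }k>t\}$ the function $F$ depends only on $y_1,\dots,y_t$.*

**Proof:**
Fix a convex $\chi\in C^\infty(\mathbb R)$ with $\chi(u)=0$ for $u\le0$ and $\chi(u)=u-\frac12$ for $u\ge1$. Put $w_j=2^{j/2}$, $E_0=0$, and $E_{j+1}=2E_j+1+w_j/2$. Then $E_j\le2^{j+1}$. Define $F_j$ on $\mathbb R^{2^j}$ by $F_0(y)=y$ and
$$F_{j+1}(y',y'')=F_j(y')+w_j\,\chi\!\left(\frac{F_j(y'')-F_j(y')-E_j-1}{w_j}\right).$$
The right-hand side is convex and nondecreasing in the pair $(F_j(y'),F_j(y''))$. By induction, $F_j$ is convex and $\max y-E_j\le F_j(y)\le\max y$.

Property 3 also follows by induction. If $t$ belongs to the first half, the argument of $\chi$ is negative, so $F_{j+1}=F_j(y')$. If $t$ belongs to the second half, we apply the induction hypothesis to $F_j(y'')$.

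Finally, $D^kF_{j+1}$ is a convex combination of $D^kF_j(y')$ and $D^kF_j(y'')$, plus terms containing $\chi^{(i)}$ with $i\ge2$. Each of these terms has a factor $w_j^{1-i}\le1/w_j$ and involves only derivatives of $F_j$ of orders $1,\dots,k-1$. Since $\sum_j1/w_j<\infty$, Property 2 follows by induction on $k$.

For general $N$, take $2^j\in[N,2N)$ and repeat the last coordinate. □

**Proof of Theorem 1, Part 2:**
Take a method for the class $r$, a $1$-Lipschitz convex function $f$, and $\delta>0$. When the method proposes $x_t$, we compute a linearization $\ell_t$ of $f$ at $x_t$. We answer according to the function
$$\Phi(x)=\delta\,F(\ell_1(x)/\delta,\dots,\ell_N(x)/\delta).$$
This is possible although the later linearizations are not known yet. Indeed, $\ell_k(x_t)\le f(x_t)=\ell_t(x_t)$ for all $k$. By Property 3, near $x_t$ the function $\Phi$ depends only on $\ell_1,\dots,\ell_t$.

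By Property 2, with some $c=c(p)$,
$$\|D^p\Phi(x)-D^p\Phi(y)\|\le c\min\{\delta^{1-p},\ \delta^{-p}\|x-y\|\}\le c\,\delta^{1-r}\|x-y\|^\nu .$$
Moreover, $\Phi\le f$ and $\Phi(x_t)\ge f(x_t)-4N\delta$. Therefore
$$e_1(N)\le4N\delta+c\,\delta^{1-r}e_r(N).$$
If $e_1(N)>0$, the choice $\delta=e_1(N)/(8N)$ gives (2.5). □

## 5 Rules from the depth of trees

The next statement is a counterpart, for deterministic feasibility rules, of the upper bound in [1]. The weighted families of sets in its proof are in the spirit of [6].

**Theorem 3** *Let $0<\rho\le D$, $J=\lceil\log_2(D/\rho)\rceil$, and $\rho_j=2^j\rho$. Then an $(N,\,5(J+2)\rho)$-rule exists for every*
$$N>4(J+1)\sum_{j=0}^J2^j\,d(\rho_j).$$

**Proof:**
Put $A=2^{J+1}$. For a bounded function $\omega\ge0$ on $Q$, define
$$M_j(\omega)=\inf\Big\{\sum_iw_i\,A^{d(V_i,\rho_j)}:\ \sum_iw_i\mathbf 1_{V_i}\ge\omega\Big\},$$
where the sums are finite, $w_i\ge0$, and $V_i\subseteq Q$. This functional is monotone and sublinear, and $M_j(\omega)\ge\sup\omega$. By Lemma 1, for every affine $1$-Lipschitz function $\ell$,
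$$M_j(\omega\mathbf 1_{\ell\le0})+M_j(\omega\mathbf 1_{\ell\ge2\rho_j})\le(1+1/A)\,M_j(\omega). \tag{5.1}$$

For a nonempty compact convex set $P\subseteq Q$, let
$$\Phi(P)=\inf\Big\{\sum_{j=0}^J2^j\ln M_j(\omega_j):\ \ \sum_{j=0}^J2^j\ln\omega_j\ge0\text{ on }P\Big\}.$$
Then $0\le\Phi(P)\le\Phi(Q)\le(J+1)\sum_j2^jd(\rho_j)$.

Fix an admissible tuple $(\omega_j)$ with value at most $\Phi(P)+\frac14$. Call an affine $1$-Lipschitz function $\ell$ *weak* if
$$M_j(\omega_j\mathbf 1_{\ell\le0})\ge(1-2^{-j-1})M_j(\omega_j)\qquad\text{for all }j.$$
If $\ell$ is not weak, we multiply the violating $\omega_j$ by $\mathbf 1_{\ell\le0}$. This shows that either $P\cap\{\ell\le0\}$ is empty, or
$$\Phi(P\cap\{\ell\le0\})\le\Phi(P)-\tfrac14. \tag{5.2}$$

We claim that some point $z(P)\in P$ satisfies $\ell(z(P))\le4(J+2)\rho$ for all weak $\ell$. Otherwise, by compactness and the minimax theorem, a finite convex combination $\sum_i\lambda_i\ell_i$ of weak functions exceeds $4(J+2)\rho$ on $P$. A weak function is nonpositive somewhere on $Q$, so it is at most $D$ on $Q$. Hence $\ell_i\le2\rho+\sum_j2\rho_j\mathbf 1_{\ell_i\ge2\rho_j}$ on $Q$. For $q_j=\sum_i\lambda_i\mathbf 1_{\ell_i\ge2\rho_j}\le1$, we get on $P$
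$$\sum_j2^j\ln(1+q_j)\ \ge\ \tfrac12\sum_j2^jq_j\ \ge\ J+\tfrac32 .$$
On the other hand, (5.1) gives $M_j(\omega_j(1+q_j))\le(1+2^{-j})M_j(\omega_j)$.

Let us replace every $\omega_j$ by $\omega_j(1+q_j)$ and then divide $\omega_0$ by $e^{J+3/2}$. The new tuple is admissible, and its value is at most $\Phi(P)+\frac14+(J+1)-(J+\frac32)<\Phi(P)$. This contradiction proves the claim.

Now set $P_0=Q$ and
$$z_t=z(P_{t-1}),\qquad \ell_t(x)=\langle g_t,x-z_t\rangle+5(J+2)\rho,\qquad P_t=P_{t-1}\cap\{\ell_t\le0\}.$$
By the claim, $\ell_t$ is not weak. By (5.2), the set $P_t$ becomes empty for some $t\le N$, and this implies (2.3). □

**Corollary 2** *Let $q>1$, $D\le2R$, and $d(\rho)\le C_0(R/\rho)^q$ for all $\rho>0$. Then, for every $\beta'\in[0,1/q)$, there exist $(N,CRN^{-\beta'})$-rules for all $N$, with $C=C(C_0,q,\beta')$.*

Indeed, $\sum_j2^jd(\rho_j)=O((R/\rho)^q)$, and $J$ is logarithmic in $R/\rho$. For bounded $N$, we use the constant rule.

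## 6 Markov chains with few states

A bounded martingale can have expected length of order $\sqrt n$ after $n$ steps. We show that, if it has few states, almost all of this length lies in predictable subspaces of small dimension.

Let $s_0,\dots,s_n$ be a Markov chain, not necessarily homogeneous, with fixed $s_0$ and at most $m$ states at each moment. Let $Z_j$ be a function of $s_j$ with values in a finite-dimensional normed space, and let $\|Z_j\|\le\bar Z$. Denote
$$\mathcal V=\mathsf E\|Z_n\|+\sum_{j=1}^{n-1}\mathsf E\,\|Z_j-\mathsf E(Z_{j+1}\mid s_j)\| .$$

**Lemma 3** *Let $n=b^l$, where $b\ge2$ and $l\ge0$ are integers, and let $\kappa\ge2$ be an integer. Then there are linear subspaces $W_j$ of dimension at most $lb^4$, determined by $s_0,\dots,s_{j-1}$, such that*
$$\sum_{j=1}^n\mathsf E\operatorname{dist}(Z_j,W_j)\le(5\kappa^2)^l(\mathcal V+n\delta'),\qquad\delta'=8b^2m^22^{-\kappa}\bar Z. \tag{6.1}$$

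**Proof:**
Assume first that $n=b$. We find subspaces $W_j$ of dimension at most $b^4$, depending only on $s_{j-1}$, such that
$$\sum_{j=1}^b\mathsf E\operatorname{dist}(Z_j,W_j)\le4\kappa^2\mathcal V+\delta'. \tag{6.2}$$

We treat the states at different moments as distinct. The indices $u,v$ run over the states at moments $1,\dots,b$, and there are at most $bm$ of them. Let $g(y,u)$ be the probability that the chain started at $y$ visits $u$, with $g(y,y)=1$. Put $\pi_u=g(s_0,u)$ and $\delta=2^{-\kappa}$.

Let $\xi_u$ be $Z(u)$ minus the expectation of $Z$ at the next state. At the last moment, such expectations are taken to be zero. Then
$$Z(y)=\sum_ug(y,u)\,\xi_u,\qquad\mathcal V=\sum_u\pi_u\|\xi_u\| .$$

Up to the moment of $u$, the sequence $g(s_j,u)$ is a martingale in $[0,1]$, and afterwards it vanishes. Applying the inequality $(x-2)_+\le x\ln x-x+1$ to its successive ratios, we get
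$$\sum_j\mathsf E\big(g(s_j,u)-2g(s_{j-1},u)\big)_+\le\pi_u\ln\frac1{\pi_u}\le\kappa\pi_u+\delta. \tag{6.3}$$

Let $H=\{1,\frac12,\dots,2^{-\kappa}\}$. For $h\in H$, let $w_{u,h}(v)$ be $\min\{g(v,u),h\}$ minus the expectation of this quantity at the state following $v$. By concavity, $0\le w_{u,h}\le h$. By telescoping,
$$\min\{g(y,u),h\}=\sum_vg(y,v)\,w_{u,h}(v)\quad(y\neq s_0),\qquad\sum_v\pi_v\,w_{u,h}(v)\le\pi_u .$$

Consider a transition $y\to y'$. Let $h=h(y,u)$ be the smallest element of $H$ that is at least $\min\{2g(y,u),1\}$. Then $h\le4g(y,u)+\delta$, and
$$\begin{aligned}g(y',u)={}&(g(y',u)-h)_++\sum_v\big(g(y',v)-2g(y,v)\big)_+\,w_{u,h}(v)\\&+\sum_v\min\{g(y',v),2g(y,v)\}\,w_{u,h}(v).\end{aligned} \tag{6.4}$$
The first term is at most $(g(y',u)-2g(y,u))_+$. In the second one, we bound $w_{u,h}$ by its sum over $H$. By (6.3), the expected sum of these two terms along the chain is at most $\kappa(\kappa+2)\pi_u+3\delta bm$.

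We approximate the third term by sampling. Note that $b_y=\sum_vg(y,v)\le b$. Draw $b^4$ independent states $v_i$ with probabilities $g(y,v)/b_y$, and form
$$\frac1{b^4}\sum_ib_y\min\Big\{\frac{g(y',v_i)}{g(y,v_i)},2\Big\}\,w_{u,h}(v_i).$$
This estimate is unbiased and its summands lie in $[0,2bh]$. So its mean absolute error is at most $h/b$. After multiplication by $\xi_u$ and summation over $u$, it belongs to the span $W_y$ of the $b^4$ vectors $\sum_uw_{u,h(y,u)}(v_i)\,\xi_u$. This span does not depend on $y'$.

For each $y$, fix a sample whose total error, weighted by $\|\xi_u\|$ and averaged over $y'$, does not exceed the mean. Since $\mathsf E\,g(s_j,u)\le\pi_u$, these errors sum along the chain to at most $\sum_u(4\pi_u+\delta)\|\xi_u\|$. Adding the two bounds and using $\|\xi_u\|\le2\bar Z$, we obtain (6.2).

Now we use induction on $l$. For $l=0$, take $W_1=\{0\}$. For $l\ge1$, split the time into $b$ intervals of length $n'=n/b$. The chain $s_0,s_{n'},\dots,s_n$ has variation at most $\mathcal V$. Applying (6.2) to it, we get a subspace $W^{(i)}$ known at the start of the $i$th interval.

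Inside this interval, condition on the starting state and apply the induction hypothesis in the quotient space modulo $W^{(i)}$. The expected variations of these $b$ problems sum to at most $(4\kappa^2+1)\mathcal V+\delta'$. The preimages of the resulting subspaces have dimension at most $lb^4$, and the sum of the distances is at most
$$(5\kappa^2)^{l-1}(5\kappa^2\mathcal V+\delta'+n\delta')\le(5\kappa^2)^l(\mathcal V+n\delta').\qquad\square$$

## 7 Resisting oracle in arbitrary geometry

**Theorem 4** *Let $e_1(N)\le RN^{-\beta}$ for all $N\ge1$, where $\beta>0$. Then, for every $q>1/\beta$,*
$$d(\rho)\le C(\beta,q)\,(R/\rho)^q,\qquad\rho>0 .$$

We derive it from the following statement.

**Lemma 4** *For every $q>0$ and $\eta\in(0,1)$, there is $T_0(q,\eta)$ with the following property. Let $D\le1$, $T=d(\varepsilon)\ge T_0$, $\varepsilon\ge T^{-1/q}$, and $d(\lambda\varepsilon)\le2T\lambda^{-q}$ for all $\lambda\ge1$. Then*
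$$e_1(\lfloor T^{1-\eta}\rfloor)\ge\varepsilon\,T^{-\eta}.$$

**Proof of Theorem 4:**
By scaling, we may take $R=\frac12$, so that $D\le1$. The value $\Theta=\sup_\rho\rho^qd(\rho)$ is finite, since $\mathbb E$ is finite-dimensional. Assume that $\Theta\ge2$, and choose $\varepsilon$ with $\varepsilon^qd(\varepsilon)\ge\Theta/2$. Then $T=d(\varepsilon)\ge\Theta/2$, $\varepsilon\ge T^{-1/q}$, and $d(\lambda\varepsilon)\le2T\lambda^{-q}$.

Take $\eta$ with $\beta(1-\eta)>1/q+\eta$. By Lemma 4, either $T<T_0$ or $T^{-1/q-\eta}\le\lfloor T^{1-\eta}\rfloor^{-\beta}$. In both cases, $T$ is bounded in terms of $\beta$ and $q$, and so is $\Theta$. □

To prove Lemma 4, we descend along an $\varepsilon$-tree and run several copies of a given method. At least half of the stages will supply an answer to one of the copies.

**Parameters.** Shift $Q$ so that $0\in Q$. Put $\alpha=\eta/(3+3/q)$ and
$$b=\lceil T^{\alpha/4}\rceil,\quad l=\lceil4/\alpha\rceil,\quad\kappa=\lceil\ln^2T\rceil,\quad\theta=2^{-\kappa},\quad\Lambda=4(5\kappa^2)^l,\quad k_0=lb^4+1,$$
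$$k=\lceil T^\alpha\rceil,\qquad\rho=\min\{1,(32k)^{1/q}\varepsilon\},\qquad K=\lceil T^{2\alpha+2\alpha/q}\rceil .$$
Choose $n=2^J$ with $T/(2K)<n\le T/K$. Let $\mathcal C$ be the family of subsets of $\{0,\dots,J-1\}$ with at most $l$ elements, and let $\sigma=\varepsilon/(2^{l+2}|\mathcal C|)$.

Below, $T$ is large in terms of $q$ and $\eta$. We will use the following facts.

- The values $\Lambda$, $|\mathcal C|$ and $\varepsilon/\sigma$ are bounded by powers of $\ln T$.
- The values $1/\sigma$ and $1/\rho$ are bounded by powers of $T$, while $\theta$ decreases faster than any power of $T$.
- We have $k\,d(\rho)\le T/16$.

**Answers to one copy.** At round $t$, the method proposes $z_t\in Q$. We have at our disposal a finitely supported probability distribution $p_t$ on $Q$. For $X$ in its support, define
$$\psi_t(X)=\max\{\ell(z_t):\ \ell\text{ is affine and $1$-Lipschitz},\ \ \ell(X)\le0,\ \ \ell(z_u)\le B_u\text{ for }u<t\}.$$
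Set $B_t=\max_X\psi_t(X)\ge0$, and let the pair $(X_t,\ell_t)$ attain this value. We answer according to $\max_{u\le t}\ell_u$, returning the gradient of its first active piece. Every later piece is at most $B_t=\ell_t(z_t)$ at $z_t$. Hence the answer remains valid when later pieces are added.

By the minimax theorem, for each $X$ there are nonnegative numbers $\mu_t(X)$ and $\lambda_{tu}(X)$, $u<t$, with total sum one, such that
$$\sum_{u<t}\lambda_{tu}B_u+\|\xi_t\|=\psi_t(X)\le B_t,\qquad\xi_t(X)=z_t-\sum_{u<t}\lambda_{tu}z_u-\mu_tX. \tag{7.1}$$
With expectations over $X\sim p_t$, define
$$Y_t=\frac{\mathsf E[(\mu_t+\theta)X]}{\mathsf E[\mu_t+\theta]}\in Q,\qquad U_t=\Lambda\operatorname{Conv}\{0,\pm Y_u:\ u<t\}+\sigma\mathcal B .$$
The set $U_t$ is known before round $t$. We say that $p_t$ is *spread* if
$$p_t(V+U_t)\le\theta\quad\text{for every linear subspace }V\text{ with }\dim V\le k_0. \tag{7.2}$$

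**Lemma 5** *If there are at most $T$ rounds and every $p_t$ is spread, then $B_t\ge\sigma/\Lambda$ for all $t$.*

**Proof:**
Fix a round $s_0$ and put $B=B_{s_0}$. We interpret (7.1) as a Markov chain started at $s_0$. In state $t$, it draws $X\sim p_t$. Then it moves to $u<t$ with probability $\lambda_{tu}(X)$, or to an absorbing state $t^*$ with probability $\mu_t(X)$. It is absorbed within $T\le b^l$ steps. With sums over the nonabsorbing states visited, we have
$$\mathsf E\sum\mu_t(X)=1,\qquad\mathsf E\sum\|\xi_t(X)\|\le B, \tag{7.3}$$
where the inequality follows by telescoping (7.1).

Let $P_u(s)$ be the probability of absorption at $u^*$ from a state $s$. Put $z_{u^*}=Y_u$ and $\zeta(s)=z_s-\sum_uP_u(s)Y_u$. Along the chain, $P$ is a martingale. The vector $\zeta$ vanishes at absorbing states. In state $t$, its expected decrement is
$$\mathsf E\,\xi_t+\mathsf E[\mu_t(X-Y_t)]=\mathsf E\,\xi_t+\theta\,(Y_t-\mathsf EX).$$

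Apply Lemma 3 to $Z=(P,\zeta)$ with the norm $\|P\|_1/\Lambda+\|\zeta\|/\sigma$. Here $\mathcal V\le1/\Lambda+(B+T\theta)/\sigma$, $m\le2T$, and $\bar Z\le2/\sigma$. We get subspaces $W_j$ with
$$\sum_j\mathsf E\operatorname{dist}(Z(s_j),W_j)\le\frac14+\frac{\Lambda B}{4\sigma}+o(1). \tag{7.4}$$

Fix a history ending in $s_{j-1}=t$. The linear map $(P,\zeta)\mapsto\sum_{u<t}P_uY_u+\zeta$ sends $Z(u)$ to $z_u$ for all $u<t$, and it sends the unit ball into $U_t$. Let $V$ be spanned by $z_t$ and the image of $W_j$. Then $\dim V\le k_0$, and by (7.1),
$$\mu_t(X)\,X\in V+w(X)\,U_t,\qquad w(X)=\sum_{u<t}\lambda_{tu}(X)\operatorname{dist}(Z(u),W_j)+\frac{\|\xi_t(X)\|}\sigma .$$
Thus $\mu_t(X)\le w(X)$ unless $X\in V+U_t$. The subspace $V$ is determined before $X$ is drawn, so the exceptional event has probability at most $\theta$. By (7.3) and (7.4),
$$1\le T\theta+\frac B\sigma+\frac14+\frac{\Lambda B}{4\sigma}+o(1).$$
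Since $\Lambda\ge4$, this implies $B\ge\sigma/\Lambda$ for large $T$. □

**Descent along the tree.** Fix an $\varepsilon$-tree of depth $T$. We run one copy of the method for every $c\in\mathcal C$, continuing it arbitrarily beyond its budget. There are $n$ stages $i=0,\dots,n-1$. The copy $c$ is *active* at stage $i$ if the binary digits of $i$ at all positions from $c$ are equal to one.

All copies share a nonempty set $S$ of leaves, which we identify with their points. Initially, $S$ contains all leaves. At the start of stage $i$, it lies below one node of depth $iK$. A stage consists of three operations.

*a) Stabilization.* Suppose that, for some $a\in\mathcal B_*$ and $\xi$, both sets $\{x\in S:\pm(\langle a,x\rangle-\xi)\ge\rho\}$ have at least $2^{-k}|S|$ elements. Then, by Lemma 1, we can replace $S$ by one of them so that $d(S,\rho)$ decreases. Repeat this while it is possible (compare [11]). There are at most $d(\rho)$ such replacements in the whole process.

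Let $\bar x_i$ be the mean of the resulting set $S$. For every $a\in\mathcal B_*$, the fraction of $S$ on which $\langle a,x\rangle$ differs from its median by at least $2\rho$ is at most $2^{1-k}$. So the mean is within $3\rho$ of the median, and
$$\big|\{x\in S:\ |\langle a,x-\bar x_i\rangle|>5\rho\}\big|\le2^{1-k}|S|. \tag{7.5}$$

*b) Thinning.* Remove at most half of $S$, as specified in the proof of Lemma 6.

*c) Move.* For $w\in\{\pm1\}^K$, let $S_w$ consist of the leaves in $S$ whose next $K$ signs form $w$. Let $X_w$ be their mean. If $|S_w|>2^{-K/2}|S|$ for some $w$, replace $S$ by $S_w$ and call the stage *idle*.

Otherwise, keep only the words with $|S_w|\ge2^{-K-1}|S|$. They carry at least half of $S$. Give their points $X_w$ probabilities $p(X_w)$ proportional to $|S_w|$, so that $p(X_w)\le2^{1-K/2}$.

Now examine the active copies in turn. Let $U^c$ be the set $U_t$ for the next round of copy $c$. If $p$ is spread for this copy, select it and stop. If not, there is a subspace $V^c$ with $\dim V^c\le k_0$ and $p(V^c+U^c)>\theta$. Condition $p$ on this set and pass to the next copy. Lemma 7 will show that some copy is selected.

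The selected copy plays a round with $p_t=p$. If $X_t=X_w$, replace $S$ by
$$\{x\in S_w:\ \ell_t(x)\le\sigma/(2\Lambda)\}.$$
The mean of $\ell_t$ on $S_w$ is nonpositive, and its oscillation is at most one. Hence at least a fraction $\sigma/(4\Lambda)$ of $S_w$ survives.

The point $Y_t$ is the mean of a distribution on leaves. With respect to the uniform distribution after a), its density is at most $8\theta^{-|\mathcal C|-1}\le\rho\,2^{k-1}$. By (7.5),
$$\|Y_t-\bar x_i\|\le6\rho. \tag{7.6}$$

The next lemma explains the use of several copies. It splits each functional of the tree into parts, each of which is small on the past of one copy.

**Lemma 6** *The thinning can be performed so that the following holds at every stage. For each active copy $c$, there are a point $y^c\in Q$ and, for each earlier round $u$ of this copy, a vector $\hat Y^c_u\in\{Y_u,\,Y_u-y^c\}$, such that every functional $a$ labelling the tree can be written as*
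$$a=\sum_{c\text{ active}}t_c\,\gamma_c(a),\qquad0\le t_c\le2^l,\quad\gamma_c(a)\in\mathcal B_*,\quad|\langle\gamma_c(a),\hat Y^c_u\rangle|\le13\rho. \tag{7.7}$$

**Proof:**
The stages at which a nonempty $c$ is active split into dyadic intervals of length $2^{\min c}$. We call them the *blocks* of $c$. The only block of $c=\emptyset$ is $[0,n)$.

At the start of each block $I$ of $c$, we will define a finite set $\Gamma(c,I)\subset\mathcal B_*$ such that
$$|\langle\gamma,\bar x_u\rangle|\le7\rho\quad\text{for all }\gamma\in\Gamma(c,I)\text{ and all stages }u\text{ before }I\text{ at which }c\text{ is active}. \tag{7.8}$$
For $c=\emptyset$, it consists of the functionals of the tree, so $\log_2|\Gamma|\le T$.

*1. Each functional jumps rarely.* Fix $\Gamma=\Gamma(c,I)$. Every $\gamma\in\Gamma$ has an *anchor* $u(\gamma)$, initially the first stage of $I$. If $|\langle\gamma,\bar x_i-\bar x_{u(\gamma)}\rangle|>6\rho$ at a stage $i\in I$, we say that $\gamma$ *jumps*, and we reset its anchor to $i$. Let $\omega_i(\gamma)=2^{kh/2}$, where $h$ is the number of its jumps up to and including stage $i$. Let $\Sigma_i=\sum_\gamma\omega_i(\gamma)$.

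The thinning at stage $i$ keeps those $x\in S$ which, for the current sets $\Gamma$ of all active copies, satisfy
$$\sum_{\gamma\in\Gamma}\omega_i(\gamma)\,\mathbf 1\{|\langle\gamma,x-\bar x_i\rangle|>5\rho\}\le4|\mathcal C|\,2^{-k}\,\Sigma_i. \tag{7.9}$$
By (7.5) and Markov's inequality, at least half of $S$ is kept.

Let $\gamma$ have anchor $u$ and jump at stage $i$. Since $D\le1$, the inequality $|\langle\gamma,x-\bar x_u\rangle|>5\rho$ holds on a fraction at least $\rho$ of the set defining $\bar x_i$. All leaves of this set passed the test (7.9) at stage $u$. Summing over $u$, we see that the functionals jumping at stage $i$ had total weight at most $4n|\mathcal C|2^{-k}\Sigma_{i-1}/\rho$.

For large $T$, this gives $\Sigma_i\le(1+1/n)\Sigma_{i-1}$, and so $\Sigma_i\le e|\Gamma|$. Therefore each $\gamma$ makes at most
$$h(\Gamma)=\lfloor(2/k)\log_2(e|\Gamma|)\rfloor$$
jumps.

*2. Construction of the sets.* Let $i\in I$. The *type* of $\gamma$ before $i$ is the sequence of integers $\lfloor\langle\gamma,\bar x_{u(\gamma)}\rangle/\rho\rfloor$, recorded after the update of anchors at each stage of $I$ preceding $i$. It changes at most $h(\Gamma)$ times. So there are at most $(4n/\rho)^{h(\Gamma)+1}$ types.

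Choose in $\Gamma$ one representative of each type, and let $\pi_i\gamma$ be the representative for $\gamma$. At the first stage of $I$, put instead $\pi_i\gamma=0$. Two functionals of the same type differ by at most $13\rho$ at all centers $\bar x_u$ with $u\in I$, $u<i$.

Let $|c|<l$, and let $I'=[v,v+2^j)$ be the right half of a dyadic subinterval of $I$. It is a block of $c'=c\cup\{j\}$, and every block of a nonempty copy arises in this way exactly once. Define
$$\Gamma(c',I')=\{\tfrac12(\pi_v\gamma-\pi_{v-2^j}\gamma):\ \gamma\in\Gamma\}.$$

Let us check (7.8) for this set. At the stages before $I$, it is inherited from $\Gamma$. At the stages of $I$ before $v-2^j$, the two representatives have the same recorded values. At the stages in $[v-2^j,v)$, the copy $c'$ is not active.

Moreover, $\log_2|\Gamma(c',I')|\le O(\ln T)\,(1+k^{-1}\log_2|\Gamma|)$. Since $k^l\ge T^4$, the sets with $|c|=l$ satisfy $\log_2|\Gamma|=O(\ln T)$. Thus, their elements never jump.

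*3. Decomposition.* Let $i\in I$, $|c|<l$, and $\gamma\in\Gamma(c,I)$. Let $v_0$ be the first stage of $I$. Obtain $v_0<\dots<v_s=i$ by adding the binary digits of $i-v_0$, starting from the highest. Then
$$\gamma=2\cdot\frac{\gamma-\pi_i\gamma}2+2\sum_{j=1}^s\frac{\pi_{v_j}\gamma-\pi_{v_{j-1}}\gamma}2 .$$
Assign the first fraction to the copy $c$. Its absolute value is at most $7\rho$ at the centers of all earlier stages where $c$ is active.

The other fractions belong to the current sets $\Gamma$ of active copies with one more element. We decompose them recursively, and a functional reaching a copy with $|c|=l$ is assigned to that copy. Starting from $a\in\Gamma(\emptyset,[0,n))$, we obtain one term for each active copy, with coefficient at most $2^l$.

Let $y^c$ be the center at the first stage of the current block of $c$. Put $\hat Y_u^c=Y_u-y^c$ if $|c|=l$ and round $u$ was played in the current block. Put $\hat Y^c_u=Y_u$ in all other cases. In the first case we use the absence of jumps, and in the second one the bound $7\rho$. Together with (7.6), this gives (7.7). □

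**Lemma 7** *At every stage that is not idle, some copy is selected.*

**Proof:**
Assume the contrary. Let $\mathcal W$ be the set of words remaining after all conditionings. Then $X_w\in V^c+U^c$ for all $w\in\mathcal W$ and all active $c$, and
$$|\mathcal W|\ge\theta^{|\mathcal C|}\,2^{K/2-1}>2^{K/4}.$$
We show that every $w\in\mathcal W$ can be recovered from a code of $o(K)$ bits.

The decoder finds the signs of $w$ one after another. Knowing the previous signs, it knows the label $(a,\xi)$ of the current node. By (1.1), it suffices to find $\langle a,X_w\rangle$ with error less than $\varepsilon$. By (7.7) and the choice of $\sigma$, it suffices to find each $\langle\gamma_c(a),X_w\rangle$ with error at most $3\sigma$.

For a fixed $c$, write $X_w=v+y+y'$, where
$$v\in V^c+\mathbb R\,y^c,\qquad y\in\Lambda\operatorname{Conv}\{0,\pm\hat Y_u^c\},\qquad\|y'\|\le\sigma .$$
Then $\|v\|\le\Lambda+2$. We encode a point of a $\sigma$-net close to $v$. This takes $O(k_0\ln T)$ bits.

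For $y$, we use multiplicative weights. The point $y$ is a convex combination, with weights $\lambda^*$, of at most $2n+1$ known points. On these points, all functionals $\gamma=\gamma_c(a)$ are bounded in absolute value by $A=13\Lambda\rho$. The decoder keeps weights $\lambda$, initially uniform, and estimates $\langle\gamma,y\rangle$ by the corresponding average.

Whenever the error exceeds $\sigma$, the code records the current position in the word and the sign of the required correction. The decoder multiplies the weight of each point $x$ by $\exp(\pm\sigma\langle\gamma,x\rangle/A^2)$, normalizes, and tries again. By Hoeffding's lemma, each correction reduces the relative entropy of $\lambda^*$ with respect to $\lambda$ by at least $\sigma^2/(2A^2)$. Hence there are at most $2(A/\sigma)^2\ln(2n+1)$ corrections, of $O(\ln T)$ bits each.

Since $\rho/\varepsilon=O(T^{\alpha/q})$, the total length of the code over all copies is at most $(T^\alpha+T^{2\alpha/q})(\ln T)^{O(1)}=o(K)$. This is a contradiction. □

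**Proof of Lemma 4:**
When $S$ lies below the current node of depth $iK$, consider the nonnegative quantity $T-iK-\log_2|S|$. Initially it is zero, and it changes as follows.

- All stabilizations together increase it by at most $k\,d(\rho)\le nK/8$.
- In one stage, the thinning and a move that is not idle increase it by at most $2+\log_2(4\Lambda/\sigma)\le K/8$.
- Each idle move decreases it by at least $K/2$.

Hence at most $n/2$ stages are idle. By Lemma 7, some copy plays at least $n/(2|\mathcal C|)$ rounds. This exceeds $N=\lfloor T^{1-\eta}\rfloor$, since $K=O(T^{2\eta/3})$.

For this copy, let $f=\max_{t\le N}\ell_t$. This function is convex and $1$-Lipschitz, and it agrees with the first $N$ answers. By Lemma 5, $f(z_t)\ge B_t\ge\sigma/\Lambda$ for all $t\le N$. At every leaf of the final set $S$, we have $f\le\sigma/(2\Lambda)$. The method was arbitrary, so
$$e_1(N)\ge\frac\sigma{2\Lambda}\ge\varepsilon\,T^{-\eta}.\qquad\square$$

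**Proof of Theorem 1, Part 1:**
Take $\beta'\in(0,\beta)$ with $r(\beta-\beta')\le\eta$, and choose $q\in(1/\beta,1/\beta')$. Then $q>1$. By Theorem 4, $d(\rho)\le C(R/\rho)^q$. Since $D\le2e_1(1)\le2R$, Corollary 2 gives $(N,CRN^{-\beta'})$-rules for all $N$. It remains to apply Theorem 2. □

**Proof of Corollary 1:**
Theorem 4 gives $\beta_1\le1/q_*$, and Corollary 2 gives $\beta_1\ge\min\{1/q_*,1\}$. The upper bound for $\beta_r$ follows from (2.5). The lower bound follows from (2.4) if $\beta_1>0$, and from Theorem 2 with the constant rule if $\beta_1=0$. □

The restriction $\beta\le1$ is used only in Corollary 2. Note also that the rule of Theorem 3 is efficient only in the number of oracle calls. For computations, the stage (3.2) should be combined with an explicit rule.

## References

[1] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, (2026).

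[2] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. In *Advances in Neural Information Processing Systems*, (2022).

[3] J.P. Contreras, C. Guzmán, D. Martínez-Rubio. Non-Euclidean high-order smooth convex optimization. arXiv:2411.08987, (2024).

[4] N. Doikov, Yu. Nesterov. Affine-invariant contracting-point methods for convex optimization. arXiv:2009.08894, (2020).

[5] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, **31**, (2015).

[6] S. Hanneke, R. Livni, S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *Conference on Learning Theory*, (2021).

[7] D. Kovalev, A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. In *Advances in Neural Information Processing Systems*, (2022).

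[8] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, **149**, (2015).

[9] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, **2**, (1988).

[10] T. Loginov, A. Gasnikov, Yu. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, (2026).

[11] M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. *Transactions of the American Mathematical Society*, **366**, (2014).

[12] D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, (2026).

[13] Yu. Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. *Mathematical Programming*, **171**, (2018).

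[14] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, **16**, (2015).

[15] K. Sridharan. Learning from an optimization viewpoint. arXiv:1204.4145, (2012).
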